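# ePeriodicity under Arbitrary Observation Schedules: A Sharp Trade-off between Sampling Rate and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ePeriodicity measure of Li, Wang and Han is known to give the true period an asymptotically maximal score, almost surely, when timestamps are observed independently at random. We ask what can be guaranteed when only the number of observations is known. Consider a periodically mixing binary event with occurrence probabilities in $(0,1)$ and covariances bounded by a nonincreasing function $\rho$. Observe it on a fixed schedule containing at least a constant times $n\eta(n)$ of the first $n$ timestamps. Assume that $\eta$ decreases to zero, $\eta(n)\ge1/\log n$, and $\eta(n^2)\ge c_0\eta(n)$. We prove that the guarantee holds for all such events and schedules if and only if

$$\sum_{n\ge2}\rho(n)\left[\frac1{\eta(n+1)}-\frac1{\eta(n)}+\frac{1}{n\log n\;\eta(n)\log(2/\eta(n))}\right]<\infty. \tag{1}$$

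The same test characterizes the strong law of large numbers for bounded stationary processes along these schedules. Sufficiency rests on a new maximal inequality, proved by estimating a hidden time shift. When (1) fails, we construct an event and a schedule on which a false period comes arbitrarily close to a perfect score infinitely often.

**Index Terms**—Periodicity, Incomplete Observations, Strong Law of Large Numbers, Maximal Inequality

## 1 Introduction

Sensors rarely lose data by tossing coins. A tag on a bird reports less often as its battery ages, and a phone may report in bursts separated by long silences. An analyst can count the observations but may have no model of how their times were chosen.

The ePeriodicity method [1] folds the timeline at a candidate period and compares the positions of the positive and negative observations. Its authors prove that, with probability one, no candidate asymptotically outscores the true period. They assume that the event is periodically mixing and that timestamps are retained independently at a fixed average rate. They point out that their proof needs this independence, and leave other sampling schemes aside.

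We ask how quickly an event must forget its past if the measure is to work on *every* schedule with a given sampling rate. The following example shows why the two quantities are linked.

**EXAMPLE 1.** *Suppose an event occasionally follows a rigid rhythm on one residue class modulo $d$. This affects a fraction $1/d$ of the timestamps, so it barely shows in the covariances. Yet a schedule of rate $1/d$ can spend a long stretch inside that class and see nothing else. If the rhythm is drawn from a list of $K$ possibilities, their covariances can also partly cancel. The schedule then has $dK$ possibilities to try, and before time $n$ there is room for only about $\log n$ stretches that each outweigh the whole past.*

These two ways of hiding a rhythm produce the two parts of the series (1). Our contributions are the following.

1. We prove a maximal inequality for many sparse averages of a stationary process. The cost of each additional average depends only logarithmically on the sampling rate (Theorem 1).
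2. We deduce that (1) makes the measure valid for every regular rate, in the sense of Definition 2 (Theorem 2). The best general covariance condition previously known to us is $\sum\rho(n)/n<\infty$ [2], [3], which takes no account of the rate.
3. We show that (1) is necessary for every regular rate tending to zero (Theorem 3). This holds even for events built from i.i.d. noise and schedules equidistributed modulo every integer.

Section 2 sets up the problem. Sections 3 and 4 prove the two directions, and Section 5 evaluates the criterion at particular rates. Section 6 discusses earlier work and Section 7 concludes.

## 2 Problem Formulation

We write $\log$ for $\log_2$, $\mathbb T=[0,1)$ for the circle, $\|\theta\|$ for the distance to the nearest integer, and $e(\theta)=e^{2\pi i\theta}$.

### 2.1 Events and Schedules

**DEFINITION 1 (Event with Memory $\rho$).** *Let $\rho:\{1,2,\dots\}\to(0,1]$ be nonincreasing. A binary process $X$ is an event with period $T_0$ and memory $\rho$ if*

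- *for each $0\le k<T_0$, the process $(X(sT_0+k))_s$ is strictly stationary and mixing, with mean $p_k\in(0,1)$;*
- *$|\mathrm{Cov}(X(t),X(t+n))|\le\rho(n)$ for all $t$ and all $n\ge1$.*

The first condition is the model of [1] with the probabilities $0$ and $1$ excluded. We write $p_t$ for $p_{t\bmod T_0}$.

**DEFINITION 2 (Schedule and Rate).** *A regular rate is a nonincreasing function $\eta$ on $\{2,3,\dots\}$ such that, for some $c_0>0$,*
$$1/\log n\le\eta(n)\le1,\qquad \eta(n^2)\ge c_0\,\eta(n).$$
*A schedule is a fixed infinite set $S$ of nonnegative integers. Put $S_n=S\cap[0,n)$. The schedule has rate $\eta$ if $\liminf_n|S_n|/(n\eta(n))>0$.*

For a set $I$ of residues modulo $T$, let $\mu_n^+(I,T)$ be the fraction of $\{t\in S_n:X(t)=1\}$ whose residue lies in $I$. Define $\mu_n^-(I,T)$ likewise from the zeros. The periodicity measure of [1] is
$$\gamma_n(T)=\max_I\big(\mu_n^+(I,T)-\mu_n^-(I,T)\big).$$
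We set it to zero until both values have been observed.

**DEFINITION 3 (Validity).** *The measure is valid for $(X,S)$ if, almost surely,*
$$\limsup_{n\to\infty}\big(\gamma_n(T)-\gamma_n(T_0)\big)\le0\quad\text{for every }T\ge1.$$

This is the conclusion of [1, Theorem 2], phrased so that the scores need not converge.

**PROBLEM 1.** *For which $\rho$ and $\eta$ is the measure valid for every event with memory $\rho$ and every schedule of rate $\eta$?*

### 2.2 A Coarser Time Scale

Fix a regular rate. For $i\ge0$ define
$$D_i=2^{2^i},\qquad \rho_i=\rho(D_i),\qquad q_i=1/\eta(D_i),$$
$$\ell_i=1+\lfloor\log q_i\rfloor,\qquad g_i=q_i+\sum_{j<i}\frac{q_j}{\ell_j}.$$
Then $1\le q_i\le2^i$, $\;q_i\le q_{i+1}\le q_i/c_0$, and $2^{\ell_i-1}\le q_i<2^{\ell_i}$. The sequence $g_i$ increases to $g_\infty=\infty$, and $g_{i+1}=O(g_i)$. Put $\lambda(u)=\min\{i:\rho_i\le u\}$, with $\min\emptyset=\infty$.

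**LEMMA 1.** *Condition (1) holds if and only if $\int_0^1g_{\lambda(u)}\,du<\infty$.*

*Proof:* The bracket in (1) equals $G(n+1)-G(n)$, where
$$G(n)=\frac1{\eta(n)}+\sum_{2\le t<n}\frac1{t\log t\;\eta(t)\log(2/\eta(t))}.$$
On $[D_j,D_{j+1})$ we have $1/\eta(t)\asymp q_j$ and $\sum_t1/(t\log t)\asymp1$. Hence $G(D_i)\asymp g_i$.

Let $N(u)=\min\{n\ge2:\rho(n)\le u\}$. Substituting $\rho(n)=\int_0^1\mathbf 1[\rho(n)>u]\,du$ turns the series into $\int_0^1(G(N(u))-G(2))\,du$. Now $\lambda(u)$ is the least $i$ with $D_i\ge N(u)$. Since $G$ is increasing and $g_{i+1}=O(g_i)$, we get $G(N(u))\asymp g_{\lambda(u)}$. □

## 3 Validity of the Measure

Throughout this section, $(Z_t)$ is a real, strictly stationary process with
$$\mathbb EZ_0=0,\qquad |Z_0|\le1,\qquad |\mathbb EZ_0Z_n|\le\rho(n)\quad(n\ge1). \tag{2}$$
We may take it to be two-sided. Its spectral measure $\sigma$ is defined by $\mathbb EZ_0Z_n=\int e(n\theta)\,d\sigma(\theta)$.

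### 3.1 A Maximal Inequality

Let $0<\alpha\le1$. Call a probability distribution $\mu$ on the integers *$(\alpha,N)$-spread* if, for some $n\ge N$, it is supported on $[0,n)$ and satisfies $\mu(t)\le1/(\alpha n)$ for all $t$. Write $\hat\mu(\theta)=\sum_t\mu(t)e(t\theta)$.

Our main tool is an experiment in which a hidden time is reported several times, with errors drawn from spread distributions. The reports reveal the phase of the hidden time at any frequency where those distributions have large Fourier coefficients. They are too few to reveal the time itself. Small covariances then force such frequencies to carry little spectral mass.

**LEMMA 2.** *Let $\mu_1,\dots,\mu_m$ be $(\alpha,N)$-spread, and put $W=\frac1m\sum_k|\hat\mu_k|^2$. For all integers $K,H\ge1$,*
$$\int\frac{KW}{1+KW}\,d\sigma\le\rho(H)+\frac{2H}{N}\Big(\frac2\alpha\Big)^K.$$

*Proof:* Let $\tau$ be uniform on $\{0,\dots,N-1\}$. Independently for $j=1,\dots,K$, choose $k_j$ uniformly from $\{1,\dots,m\}$ and then $s_j\sim\mu_{k_j}$. The report is $O=(k_j,\tau+s_j)_{j\le K}$.

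Fix $\theta$, and consider two functions of $O$:
$$F_\theta=\mathbb E[e(\tau\theta)\mid O],\qquad L_\theta=\sum_{j=1}^K\overline{\hat\mu_{k_j}(\theta)}\;e((\tau+s_j)\theta).$$
The variable $e(-\tau\theta)L_\theta$ is a sum of $K$ i.i.d. terms. Each has mean $W(\theta)$ and second absolute moment $W(\theta)$. Therefore
$$\mathbb E[L_\theta\overline{F_\theta}]=\mathbb E[L_\theta\, e(-\tau\theta)]=KW,\qquad \mathbb E|L_\theta|^2\le KW+(KW)^2.$$
By Cauchy–Schwarz, $\mathbb E|F_\theta|^2\ge KW/(1+KW)$.

Given $O$, draw $\tau'$ independently from the conditional law of $\tau$. Then $\mathbb E|F_\theta|^2=\mathbb E\,e((\tau-\tau')\theta)$. Integrating against $\sigma$ and using (2) gives
$$\int\frac{KW}{1+KW}\,d\sigma\le\rho(H)+\mathbf P(|\tau-\tau'|<H).$$
The last probability equals
$$\sum_o\sum_{t'}\mathbf P(\tau'=t'\mid o)\sum_{t:\,|t-t'|<H}\frac{\mathbf P(o\mid\tau=t)}N\;\le\;\frac{2H}N\sum_o\max_t\mathbf P(o\mid\tau=t),$$
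where $t,t'$ range over $[0,N)$.

Let $n_k\ge N$ be the length associated with $\mu_k$. Given $\tau$, the $K$ entries of $O$ are independent. An entry takes the value $(k,y)$ with probability at most $1/(m\alpha n_k)$, and only $0\le y<2n_k$ can occur. These bounds sum to $2/\alpha$ for each entry, so the last sum over $o$ is at most $(2/\alpha)^K$. □

**THEOREM 1.** *Let $Z$ satisfy (2), and let $\mu_1,\dots,\mu_m$ be $(\alpha,N)$-spread with $N\ge(2/\alpha)^4$. Put $\kappa=\rho(\lfloor\sqrt N\rfloor)+2N^{-1/4}$. For every $\varepsilon>0$,*
$$\mathbf P\Big(\max_{k\le m}\Big|\sum_t\mu_k(t)Z_t\Big|>\varepsilon\Big)\le\frac{8\kappa}{\varepsilon^2}\left(\frac1\alpha+\frac{8m\log(2/\alpha)}{\log N}\right).$$

*Proof:* Apply Lemma 2 with $H=\lfloor\sqrt N\rfloor$ and $K=\lfloor\log N/(4\log(2/\alpha))\rfloor\ge1$. Let $E=\{\theta:KW(\theta)>1\}$. Since $\min(1,x)\le2x/(1+x)$,
$$\sigma(E)+K\int_{E^c}W\,d\sigma\le2\kappa. \tag{3}$$
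The shift acts unitarily on $L^2$. Let $Z_0'$ be the spectral projection of $Z_0$ onto $E$, let $Z_t'$ be its shifts, and put $Z''=Z-Z'$. Then $Z'$ is strictly stationary and $\mathbb E|Z_0'|^2=\sigma(E)$.

For every $k$, Jensen's inequality gives
$$\Big|\sum_t\mu_k(t)Z_t'\Big|^2\le\frac1\alpha\,\sup_n\frac1n\sum_{0\le t<n}|Z_t'|^2.$$
The maximal ergodic inequality states that this supremum exceeds $x$ with probability at most $\mathbb E|Z_0'|^2/x$. So the probability that some $\mu_k$-average of $Z'$ exceeds $\varepsilon/2$ in modulus is at most $4\sigma(E)/(\alpha\varepsilon^2)$.

For $Z''$, Chebyshev's inequality bounds the corresponding probability by
$$\frac4{\varepsilon^2}\sum_k\int_{E^c}|\hat\mu_k|^2\,d\sigma=\frac{4m}{\varepsilon^2}\int_{E^c}W\,d\sigma.$$
Add the two bounds, and use (3) together with $K\ge\log N/(8\log(2/\alpha))$. □

### 3.2 From Averages to Periodicity Scores

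**LEMMA 3.** *Let $\eta$ be regular, and assume (1) and (2). Let $w_t\in[0,1]$ be fixed weights such that $A(n)=\sum_{0\le t<n}w_t$ satisfies $\liminf A(n)/(n\eta(n))>0$. Then*
$$\frac1{A(n)}\sum_{0\le t<n}w_tZ_t\to0\quad\text{a.s.}$$

*Proof:* We first group the scales. Set $j_0=0$, and let $j_{s+1}$ be the least $j>j_s$ such that $\ell_j>\ell_{j_s}$ or $j-j_s\ge\ell_{j_s}/2$. Since $\ell$ is constant on $[j_s,j_{s+1})$,
$$q_{j_{s+1}}\le2q_{j_s}/c_0,\qquad 2^{\,j_{s+1}-j_s}\le2\sqrt{q_{j_s}}. \tag{4}$$
We claim that
$$\sum_{s:\,j_s\le i}q_{j_s}\le4g_i. \tag{5}$$
The terms with $s=0$ or $\ell_{j_s}>\ell_{j_{s-1}}$ have distinct values of $\ell$, so their sum is at most $2^{\ell_i+1}\le4q_i$. For any other term, $\ell$ is constant on $[j_{s-1},j_s]$ and $j_s-j_{s-1}\ge\ell_{j_s}/2$. Hence $q_{j_s}\le4\sum_{j_{s-1}\le j<j_s}q_j/\ell_j$. This proves (5).

Fix $\varepsilon>0$. For $v=1,2,\dots$, call the first $n$ with $A(n)\ge(1+\varepsilon)^v$ a *checkpoint*. Since $A(n)\le n$, there are $O(2^{j_{s+1}})$ checkpoints in $[D_{j_s},D_{j_{s+1}})$. Here constants may depend on $\varepsilon$, $\eta$ and $w$.

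Let $s$ be large and write $j=j_s$. By (4), the normalized weights at these checkpoints are $(c/q_j,D_j)$-spread for a constant $c\in(0,1]$. Theorem 1 applies because $q_j\le2^j$. By (4) again, the expression in its parentheses is
$$O\big(q_j+\sqrt{q_j}\log(2q_j)\big)=O(q_j).$$
Thus the probability that one of these averages exceeds $\varepsilon$ in modulus is
$$O\big(q_j\rho_{j-1}+q_jD_j^{-1/4}\big).$$
The second term is summable. For the first, (5) and Lemma 1 give
$$\sum_{s\ge1}q_{j_s}\rho_{j_s-1}=\int_0^1\sum_{s\ge1:\;j_s\le\lambda(u)}q_{j_s}\,du\le4\int_0^1g_{\lambda(u)}\,du<\infty.$$

By Borel–Cantelli, almost surely all late checkpoint averages have modulus at most $\varepsilon$. Before the next checkpoint, $A$ grows by a factor of at most $1+\varepsilon$. As $|Z_t|\le1$, all late averages have modulus at most $2\varepsilon$. Let $\varepsilon$ tend to zero along a sequence. □

**THEOREM 2.** *If $\eta$ is regular and (1) holds, the measure is valid for every event with memory $\rho$ and every schedule of rate $\eta$.*

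*Proof:* We first show that, for each fixed $S'\subseteq S$,
$$\sum_{t\in S'\cap[0,n)}(X(t)-p_t)=o(|S_n|)\quad\text{a.s.} \tag{6}$$
Fix $k$. The process $Z_s=X(sT_0+k)-p_k$ satisfies (2). Let $a_s=\mathbf 1[sT_0+k\in S']$, and let $v_s$ indicate that $S$ meets $[sT_0,(s+1)T_0)$. Then $a_s\le v_s$ and
$$|S_{nT_0}|/T_0\le\sum_{s<n}v_s\le|S_{nT_0}|.$$
So Lemma 3 applies to both $w=v$ and $w=(v+a)/2$. Subtracting gives $\sum_{s<n}a_sZ_s=o(|S_{nT_0}|)$. Summing over $k$ proves (6), since an incomplete cycle contributes at most $T_0$.

Apply (6) to the intersections of $S$ with the countably many residue classes. Define
$$c_n(t)=\frac{p_t}{\sum_{s\in S_n}p_s}-\frac{1-p_t}{\sum_{s\in S_n}(1-p_s)}.$$
Both denominators are of order $|S_n|$. Hence, almost surely, for every $T$,
$$\gamma_n(T)=\max_I\sum_{t\in S_n,\ t\bmod T\in I}c_n(t)+o(1).$$
We finish as in [1, Lemma 5]. The maximum is at most $\sum_{t\in S_n}\max(c_n(t),0)$. Equality holds for $T=T_0$, because $c_n(t)$ depends only on $t\bmod T_0$. □

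By conditioning, Theorem 2 also covers any random schedule that is independent of $X$ and almost surely has rate $\eta$. Its observation indicators may depend on each other arbitrarily.

## 4 Constructing a False Period

In this section $\eta$ is regular, $\eta(n)\to0$, and (1) fails. Fix $T_0$, probabilities $p_0,\dots,p_{T_0-1}\in(0,1)$, and an integer $T\ge2$ coprime to $T_0$. We will make the observations imitate the pattern $z(t)=\mathbf 1[T\mid t]$.

### 4.1 Choice of Parameters

Stage $i$ of the construction uses $K_i=2^{i+1-\ell_i}$ rhythms. This is a positive integer, and $q_iK_i\le2^{i+1}$. The next lemma divides the permitted covariance among the stages.

**LEMMA 4.** *There are numbers $b_i\ge0$ with $\sum_ib_iq_i=\infty$ such that*
$$\sum_{i\ge j}b_i\min\Big(1,\sqrt{2^j/K_i}\Big)\le4\rho_{j+1}\qquad(j\ge0). \tag{7}$$

*Proof:* We first choose $\Delta_m\ge0$ with
$$\sum_{m\ge j}\Delta_m\le\rho_{j+1}\quad\text{and}\quad\sum_m\Delta_mg_m=\infty.$$
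If $\rho\to0$, take $\Delta_m=\rho_{m+1}-\rho_{m+2}$. This is the length of $\{u:\lambda(u)=m+2\}$, so divergence follows from Lemma 1 and $g_{m+2}=O(g_m)$. If $\inf\rho>0$, a suitable sequence with sum at most $\inf\rho$ exists because $g_m\to\infty$.

Let $\mathcal C(m)$ be the chain that starts at $m$ and repeats the step $i\mapsto i-\ell_i$ while the result is nonnegative. The intervals $(i-\ell_i,i]$, for $i\in\mathcal C(m)$, cover $[0,m]$. Since $2^\ell/\ell$ is nondecreasing on the positive integers, $q_j/\ell_j\le2q_i/\ell_i$ for $j\le i$. Therefore
$$g_m\le3\sum_{i\in\mathcal C(m)}q_i.$$
Setting $b_i=\sum_{m:\,i\in\mathcal C(m)}\Delta_m$ gives $\sum_ib_iq_i=\infty$.

To prove (7), consider the elements $i\ge j$ of one chain. All but the smallest have distinct successors $i-\ell_i\ge j$. So the sum of $\min(1,\sqrt{2^j/K_i})$ over these elements is at most $1+\sum_{u\ge1}2^{-u/2}<4$. Only chains with $m\ge j$ contribute, and (7) follows. □

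We make two adjustments. First, since $q_i\to\infty$, we can choose $\omega_i\to\infty$ with $1\le\omega_i\le\sqrt{q_i}$ and $\sum b_iq_i/\omega_i=\infty$. For large $i$, Bertrand's postulate gives a prime $d_i\in[q_i/(2\omega_i),\,q_i/\omega_i]$. We use only stages beyond a sufficiently large $i_0$, and set $b_i=0$ for the others. Then
$$d_i\to\infty,\qquad d_i\le q_i,\qquad d_iK_i=o(2^i),\qquad\sum_i b_id_i=\infty. \tag{8}$$

Second, choose disjoint finite sets $I_1,I_2,\dots$ with $d_i\ge2^v$ on $I_v$ and $\sum_{i\in I_v}b_id_i\ge1$. Decrease the $b_i$ so that each of these sums equals $1$, and set the remaining $b_i$ to zero. This preserves (7) and (8), and gives
$$b_id_i\le1,\qquad\sum_ib_i\le1. \tag{9}$$

Next we choose the rhythms. For $\phi$ uniform on $\mathbb T$ and $0\le k,k'<T_0$, let
$$\psi_{kk'}(x)=\mathrm{Cov}\big(\mathbf 1[\phi<p_k],\ \mathbf 1[(\phi+x)\bmod1<p_{k'}]\big).$$
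Each $\psi_{kk'}$ has integral zero and takes values in $[-1/2,1/2]$.

**LEMMA 5.** *For every $K\ge1$ there is a set $\Theta\subset\mathbb T$ of $K$ points such that, for all integers $a\ge1$ and all $k,k'$,*
$$\Big|\frac1K\sum_{\theta\in\Theta}\psi_{kk'}(a\theta)\Big|\le\sqrt{\frac{\ln(2T_0a)}K},\qquad\min_{\theta\in\Theta}\|a\theta\|\ge\frac1{40Ka^2}.$$

*Proof:* Choose the points independently and uniformly. For given $a,k,k'$, Hoeffding's inequality shows that the first bound fails with probability at most $2/(2T_0a)^2$. For given $a$, the second fails with probability at most $1/(20a^2)$. The total failure probability is at most $\pi^2/12+\pi^2/120<1$. □

Let $\Theta_i$ be such a set with $K=K_i$.

### 4.2 The Event

Put $R_i=2\lceil D_i/d_i\rceil$, so that $2D_i\le R_id_i\le D_{i+1}$. A *comb* of stage $i$ has a start $s\in\mathbb Z$, a frequency $\theta\in\Theta_i$ and a phase $\phi\in\mathbb T$. It covers the timestamps $s+ad_i$ for $0\le a<R_i$, and offers the value $\phi+a\theta\in\mathbb T$ at $s+ad_i$.

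Independently for each $i$ and $s$, place a Poisson number of combs with mean $b_i/R_i$. Give them independent uniform frequencies and phases. A timestamp is covered by $b_i$ combs of stage $i$ on average, and hence by finitely many combs in all.

A comb of stage $i$ *owns* $t$ if it covers $t$ and no other comb of stage at least $i$ does. Let $U_t$ be the value offered by the owner of $t$, or a fresh uniform variable if there is no owner. Define
$$X(t)=\mathbf 1[U_t<p_t].$$

**LEMMA 6.** *After all $b_i$ are multiplied by a small positive constant depending only on $T_0$, the process $X$ is an event with memory $\rho$ and the prescribed probabilities.*

*Proof:* The process $U$ is a factor of an i.i.d. sequence, that is, a measurable function of it that commutes with the shift. So $U$ is stationary and mixing, and so is each $(X(sT_0+k))_s$.

Condition on the stages and starts of all combs. Every $U_t$ is still uniform. Hence $\mathbb EX(t)=p_t$, and each covariance of $X$ is the expectation of the conditional covariance.

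The conditional covariance of $X(t)$ and $X(t+n)$ vanishes unless one comb owns both timestamps. If that comb has stage $i$, then $n=ad_i<D_{i+1}$ for some $a\ge1$. The conditional covariance is then $K_i^{-1}\sum_{\theta\in\Theta_i}\psi_{kk'}(a\theta)$, where $k,k'$ are the residues of $t,t+n$ modulo $T_0$. This case has probability at most $b_i$.

Let $j\ge0$ be least with $n<D_{j+1}$. Then $\ln(2T_0n)\le C^22^j$ for some $C=C(T_0)\ge1$. Lemma 5 and (7) give
$$|\mathrm{Cov}(X(t),X(t+n))|\le C\sum_{i\ge j}b_i\min\Big(1,\sqrt{2^j/K_i}\Big)\le4C\rho_{j+1}\le4C\rho(n).$$
Dividing the $b_i$ by $4C$ gives the required bound and preserves (8) and (9). □

### 4.3 The Schedule

The schedule tries each residue class and each frequency in turn. Let $L_i=d_iK_i$. Divide $[D_{i-1},D_i)$ into $L_i$ *pieces* $[n_{v-1},n_v)$, where
$$n_0=D_{i-1},\qquad n_v=\big\lceil D_i^{\,3/4+v/(4L_i)}\big\rceil\quad(1\le v\le L_i).$$
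Since $L_i=o(2^i)$, we have $n_{v-1}/n_v\to0$ as $i\to\infty$, uniformly in $v$.

Label the pieces bijectively by the pairs $(r,\theta)$ with $0\le r<d_i$ and $\theta\in\Theta_i$. In the piece labelled $(r,\theta)$, call each timestamp $t=r+ad_i$ a *candidate*, and put $u_t=a\theta\in\mathbb T$. Let $B$ be the set of all candidates and $B_n=B\cap[0,n)$.

Choose $\delta>0$ with $2\delta\le\min_k\min(p_k,1-p_k)$. Put $J_1=[0,\delta)$ and $J_0=[1-2\delta,1-\delta)$, and define
$$S=\{t\in B:\ u_t\in J_{z(t)}\}.$$
This set is deterministic.

**LEMMA 7.** *The schedule $S$ has rate $\eta$ and is equidistributed modulo every integer. A piece of stage $i$ with right endpoint $n$ contains a fraction $1-o(1)$ of $S_n$, uniformly as $i\to\infty$.*

*Proof:* If $n$ lies in stage $i$, every step used so far is at most $q_i\le1/(c_0\eta(n))$. Only $O(\log n)$ pieces have begun. Thus
$$|B_n|\ge c_0n\eta(n)-O(\log n).$$

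Fix a modulus $Q$. We claim that the pairs $(t\bmod Q,\,u_t)$, $t\in B$, are equidistributed in $\mathbb Z/Q\mathbb Z\times\mathbb T$. Consider a nontrivial character $e(at/Q+hu_t)$. Along the candidates of one piece, it is a geometric progression with ratio $e(ad_i/Q+h\theta)$.

- If $h\ne0$, Lemma 5 gives $\|ad_i/Q+h\theta\|\ge\|Qh\theta\|/Q\ge1/(40K_iQ^3h^2)$.
- If $h=0$, then $\|ad_i/Q\|\ge1/Q$ once the prime $d_i$ exceeds $Q$.

So each late piece, complete or truncated, contributes $O(K_i)=O(\log n)$ to the character sum over $B_n$. The whole sum is $O(\log^2n)=o(|B_n|)$, and Weyl's criterion proves the claim.

Applying the claim with modulus $QT$ shows that each class modulo $Q$ contains $(\delta/Q+o(1))|B_n|$ elements of $S_n$. This gives the rate and the equidistribution.

Finally, the piece $[n_{v-1},n_v)$ contains $(1-o(1))n_v/d_i$ candidates. At most $D_{i-1}+n_{v-1}/d_i+L_i$ candidates precede it. This is $o(n_v/d_i)$, because $n_v\ge D_i^{3/4}$ and $d_i\le2^i$. The last assertion follows from $|S_n|\sim\delta|B_n|$. □

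### 4.4 Failure of the Measure

**THEOREM 3.** *Let $\eta$ be a regular rate tending to zero, and suppose (1) fails. Fix $T_0$, probabilities $p_0,\dots,p_{T_0-1}\in(0,1)$, and $T\ge2$ coprime to $T_0$. Then there exist*

- *an event $X$ with memory $\rho$ and these probabilities, obtained by thresholding a factor of an i.i.d. sequence, and*
- *a schedule $S$ of rate $\eta$, equidistributed modulo every integer,*

*with the following property. Almost surely there is a sequence of times $n\to\infty$ along which*
$$\frac{|\{t\in S_n:X(t)\ne\mathbf 1[T\mid t]\}|}{|S_n|}\to0,\qquad\gamma_n(T)\to1,\qquad\gamma_n(T_0)\to0.$$

*Proof:* Take $X$ and $S$ as above, and denote the displayed fraction by $\mathrm{err}(n)$.

Call a comb of stage $i$ *aligned* if its start is $r-a'd_i$, with $0\le r<d_i$ and $0\le a'\le R_i/2$, and if $\phi'=\phi+a'\theta$ lies in $[0,\delta)$. Such a comb covers every timestamp $r+ad_i$ in $[0,D_i)$ and offers $\phi'+a\theta$ there.

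The expected number of aligned combs of stage $i$ is at least $\delta b_id_i/2$. The expected number of combs of stage $i$ meeting $[0,D_i)$ is at most $(R_id_i+D_i)b_i/R_i\le3/2$, by (9). Let $E_i$ be the event that exactly one comb of stage $i$ meets $[0,D_i)$ and that it is aligned. Then
$$\mathbf P(E_i)\ge\tfrac12\delta e^{-3/2}\,b_id_i.$$
These events are independent. By (8), infinitely many of them occur almost surely.

On $E_i$, consider the piece labelled by the aligned comb's pair $(r,\theta)$. Suppose $t\in S$ lies in this piece and is not covered by a later stage. Then $U_t=\phi'+u_t$. This value lies in $[0,2\delta)$ if $z(t)=1$, and in $[1-2\delta,1)$ if $z(t)=0$. In both cases $X(t)=z(t)$.

Fix a large $j$. Put $\beta_j=\sum_{i>j}b_i$, and let $I$ be the first $i\ge j$ for which $E_i$ occurs. Given $I$ and the stages up to $I$, the later stages retain their original law. So they cover an expected fraction at most $\beta_j$ of the observations in the selected piece. By Markov's inequality and Lemma 7, with probability at least $1-\sqrt{\beta_j}$,
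$$\inf_{n\ge D_{j-1}}\mathrm{err}(n)\le\sqrt{\beta_j}+o(1),$$
where the $o(1)$ is deterministic. As $j\to\infty$, the left side increases to $\liminf_n\mathrm{err}(n)$, while $\beta_j\to0$. Hence $\liminf_n\mathrm{err}(n)=0$ almost surely.

Take times along which $\mathrm{err}(n)\to0$. Up to $o(|S_n|)$ exceptions, the positive observations are the multiples of $T$ in $S_n$, and the negative observations are the rest. Both groups occupy a positive limiting fraction of $S_n$, so $\gamma_n(T)\to1$. Since $S$ is equidistributed modulo $TT_0$ and $\gcd(T,T_0)=1$, both groups become uniform modulo $T_0$. So $\gamma_n(T_0)\to0$. □

## 5 The Criterion at Particular Rates

We can now answer Problem 1 for vanishing rates.

**COROLLARY 1.** *For a regular rate $\eta$ tending to zero, the following are equivalent.*

*(a) Condition (1) holds.*

*(b) The measure is valid for every event with memory $\rho$ and every schedule of rate $\eta$.*

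*(c) For every stationary process satisfying (2) and every schedule $S$ of rate $\eta$, the averages $|S_n|^{-1}\sum_{t\in S_n}Z_t$ tend to zero almost surely.*

*Proof:* Theorems 2 and 3 show that (a) and (b) are equivalent. Lemma 3 shows that (a) implies (c). If (a) fails, apply Theorem 3 with $T_0=1$, $p_0=1/2$ and $T=3$. The observed averages of $Z=X-1/2$ then almost surely have $-1/6$ as a limit point. □

The lower bound $\eta(n)\ge1/\log n$ in Definition 2 marks the point beyond which sparser sampling costs nothing more.

**COROLLARY 2.** *The measure is valid for every event with memory $\rho$ and every infinite schedule if and only if $\sum\rho(n)/n<\infty$.*

*Proof:* For $\eta(n)=1/\log n$, the bracket in (1) is of order $1/n$. So Theorem 3 gives necessity.

Sufficiency comes from a known strong law [2], [3]: uniformly bounded centered variables with $|\mathbb E\xi_i\xi_j|\le\rho(|i-j|)$ for $i\ne j$ satisfy $n^{-1}\sum_{j\le n}\xi_j\to0$ a.s. whenever $\sum\rho(n)/n<\infty$. List $S$ as $t_1<t_2<\cdots$ and take $\xi_j=\mathbf 1[t_j\in S'](X(t_j)-p_{t_j})$. This gives (6), and the rest of the proof of Theorem 2 is unchanged. □

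Table 1 follows by substituting into (1).

**TABLE 1.** Necessary and sufficient conditions for validity.

| Rate $\eta(n)$ for large $n$ | Series that must converge |
|---|---|
| $(\log\log n)^{-a}$, $a>0$ | $\displaystyle\sum\frac{\rho(n)(\log\log n)^a}{n\log n\,\log\log\log n}$ |
| $\exp(-(\log\log n)^a)$, $0<a<1$ | $\displaystyle\sum\frac{\rho(n)}{n\log n\;\eta(n)\,(\log\log n)^{\min(a,1-a)}}$ |
| $(\log n)^{-a}$, $0<a\le1$ | $\displaystyle\sum\frac{\rho(n)}{n(\log n)^{1-a}}$ |
| No lower bound | $\displaystyle\sum\frac{\rho(n)}n$ |

The second row shows a change of regime at $a=1/2$. At higher sampling rates, the dominant part of (1) is the one produced by many cancelling rhythms. At lower rates, it is the one produced by sparsity alone.

**EXAMPLE 2.** *Suppose $\rho(n)=(\log n)^{-1/2}$ for large $n$. The classical condition fails and gives no guarantee. By Table 1, the measure is valid for all such events on all schedules of rate $(\log n)^{-a}$ when $a<1/2$, and it can fail when $a=1/2$.*

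## 6 Related Work

The measure, the periodically mixing model and the guarantee under independent sampling are due to Li, Wang and Han [1]. Their discussion of admissible subsequences draws on the theorem of Blum and Hanson [4], which characterizes mixing by convergence *in mean* along all subsequences. Almost sure convergence can fail, as shown by Krengel [5] and by Friedman and Ornstein [6]. Bellow and Losert [7] give a systematic account of the subject. Recently, Brokering Pinilla and Krause [8] found dense Gowers uniform sets along which the pointwise ergodic theorem fails. Theorem 3 adds simultaneous control of the covariances and the sampling rate, up to the exact boundary.

The closest positive result is the strong law of Davenport, Erdős and LeVeque [2] and Lyons [3]. It does not use stationarity, and Corollary 2 shows that stationarity cannot improve it when the schedule is unrestricted. Conze [9] proved almost sure convergence along every sequence of positive lower density for systems with Lebesgue spectrum. This covers factors of i.i.d. sequences, so the hypothesis $\eta\to0$ cannot be dropped from Theorem 3 as stated. Cohen and Conze [10] give strong laws along sampling sequences in terms of their self-intersections.

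Several of our tools have ancestors elsewhere. For uniform distributions on sets, the conditional law of $\tau$ in Lemma 2 is uniform on an intersection of random translates. This is a form of dependent random choice, related to the sifting argument of Kelley and Meka [11]. That large Fourier coefficients cost only a logarithm of the density is the theme of Chang's lemma [12] and Bloom's refinement [13]. The combs use the classical fact, found for example in Joffe [14], that the values $\phi+a\theta$ are pairwise independent when $\phi$ and $\theta$ are independent and uniform.

## 7 Conclusion

For every regular sampling rate tending to zero, we have determined which nonincreasing covariance bounds make ePeriodicity almost surely valid on all schedules of that rate. The same criterion governs the strong law for bounded stationary processes.

These results are asymptotic and worst-case. The failures in Section 4 occur at very widely separated times, and we make no claim about their frequency in real data. We have also assumed that the schedule does not react to the event. Sensors that choose when to report from their earlier readings are a natural next case.
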